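# Pauli channel estimation when the ancilla goes through the channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a noiseless $n$-qubit ancilla, all eigenvalues of an $n$-qubit Pauli channel can be estimated to $\pm\varepsilon$ from $O(n/\varepsilon^2)$ samples. We ask what happens when there is no quiet place to keep the ancilla, so that every register suffers the unknown channel. For Pauli–Lindblad noise, and for the magnitudes of the eigenvalues of any Pauli channel, we show that the sample complexity is $\Theta(n/\varepsilon^4)$, unless $\varepsilon$ is exponentially small. Two registers achieve this rate. No protocol beats it, even with any number of entangled registers, adaptivity, concatenation, and $0.49n$ noiseless qubits. For channels of process fidelity at least $f\ge\varepsilon^2$, we estimate the eigenvalues with their signs from $O(n/(f\varepsilon^2))$ samples using only $\lceil\log_2(1/f)\rceil$ noiseless qubits. This is optimal among non-concatenating protocols with up to $0.99n$ noiseless qubits. The lower bounds follow from monogamy of entanglement. We also show that $\Theta(n)$ jointly prepared registers are necessary and sufficient to learn the signs of the large eigenvalues efficiently without adaptivity.

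---

Pauli channel estimation is a basic step in characterizing quantum hardware [1], and it is one of the clearest examples of a quantum advantage in learning. Chen, Zhou, Seif and Jiang [2] showed that $O(n/\varepsilon^2)$ samples suffice with an $n$-qubit ancilla, while exponentially many are needed without one. Later work sharpened the lower bounds [3,4] and examined which properties of the ancilla matter [5,6]. An ancilla with its own, separately specified noise has also been studied [7,8].

These lower bounds concern a device with one register exposed to the unknown channel. A real device may have many such registers and no protected one. This suggests a question about the models of Ref. [2]. Is the advantage due to having a second register, or to that register being shielded from the noise under study? If shielding is not essential, what is it worth?

In this work, we show that shielding is worth exactly a factor $\varepsilon^{-2}$. The upper bound is elementary: one sends both halves of each Bell pair through the channel. Such probes are known in metrology [9], and the resulting estimator is the channel analogue of two-copy Bell sampling [10]. Our main result is that nothing does better. One might hope to build a good ancilla out of many bad registers, by error correction, error detection, or repeated passes through the channel. We rule out all such schemes at once.

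The bounds of Refs. [2–5] do not reach this setting, since counting the other registers as ancillas makes them trivial. The closest work on parallel access is by Subramanian, Kwon and Jiang [11]. For the transfer matrix of a general channel, with unrestricted ancillas and $t=O(1/\varepsilon)$ parallel copies, they prove a lower bound $\Omega(t^{-3}\varepsilon^{-4})$. Our bound holds already for Pauli channels, has the optimal factor $n$, and does not weaken with $t$. To our knowledge, it is the first lower bound for this task that exceeds the ancilla-assisted rate while allowing arbitrarily many copies to be entangled.

We then determine how the cost falls as the channel improves. Finally, we study the signs of the eigenvalues, which a Bell pair sent through the channel cannot see.

***Preliminaries.—*** Let $d=2^n$. We label the Hermitian Pauli operators by $a\in\mathbb Z_2^{2n}$, with $P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a$. A Pauli channel and its eigenvalues are

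$$\Lambda(\cdot)=\sum_x p_xP_x(\cdot)P_x,\qquad \lambda_a=\sum_xp_x(-1)^{\langle a,x\rangle}.$$

The number $p_0$ is the *process fidelity*. We write $|\Psi_v\rangle=(P_v\otimes I)|\Psi_0\rangle$ for the Bell basis of two $n$-qubit registers.

A *Pauli–Lindblad channel* has the form $e^{\mathcal L}$ with $\mathcal L(\rho)=\sum_xr_x(P_x\rho P_x-\rho)$ and $r_x\ge0$ [12]. We assume no sparsity. Such channels have positive eigenvalues, as does every Pauli channel with $p_0>1/2$.

For $a\ne0$ and $-1\le\mu\le1$, define the Pauli channel

$$\mathcal T_{a,\mu}(\cdot)=\frac1d\big(I\operatorname{Tr}(\cdot)+\mu P_a\operatorname{Tr}(P_a\,\cdot)\big).\tag{1}$$

The channels $\mathcal T_{a,\pm1}$ are the hard instances of Ref. [2].

***Measurement models with many registers.—*** We allow any number of registers, but each must pass through the channel.

**Definition 1.** A *protocol with $k$ noiseless qubits* has a classical memory, a $k$-qubit ancilla $C$, and $n$-qubit registers $Q_1,\dots,Q_t$. It alternates two steps.

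1. *Processing.* It applies any known channel to all of these systems. This may include joint measurements and the creation or removal of registers.
2. *A layer.* The unknown channel $\Lambda$ acts independently on every register. The ancilla and the classical memory are untouched.

The *width* $t$ of a layer may depend on the classical memory and is not bounded in advance. The sample complexity $N$ is the worst-case sum of the widths. The protocol is *non-concatenating* if all its quantum systems are measured after each layer. It is *non-adaptive* if, in addition, all input states are fixed in advance.

Measurements are taken to have finitely many outcomes. The $k$-ancilla and ancilla-free models of Ref. [2] are contained in the case $t=1$. For $k=0$, Definition 1 describes a quantum computer of unlimited size with perfect gates, whose only noise is $\Lambda$ itself.

***Upper bounds.—*** Both of our estimation protocols have width two and repeat the following round.

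> **Algorithm 1.** One round of Pauli channel estimation with an exposed ancilla.
>
> 1. Prepare $|\Psi_0\rangle$ on $Q_1Q_2$ and $|0^k\rangle$ on $C$.
> 2. Apply a Clifford unitary $U$ to $Q_2C$.
> 3. Apply $\Lambda$ to $Q_1$ and to $Q_2$, and then apply $U^\dagger$.
> 4. Measure $C$ in the computational basis with outcome $c$. Measure $Q_1Q_2$ in the Bell basis with outcome $v$.
> 5. Record $Y_a=\mathbf 1[c=0]\,(-1)^{\langle a,v\rangle}$ for all $a\neq0$.

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon\le1$. Each of the following can be done non-adaptively, with success probability $1-\delta$.*

*(A) For any Pauli channel, all $|\lambda_a|$ can be estimated to $\pm\varepsilon$ with $k=0$ and $N=O\big(\varepsilon^{-4}(n+\log\delta^{-1})\big)$.*

*(B) If $p_0\ge f\ge2^{-n}$, all $\lambda_a$ can be estimated to $\pm\varepsilon$ with $k$ noiseless qubits and*

$$N=O\Big(\Big(\frac1f+\frac{2^{-k}}{f^2}\Big)\frac{n+\log\delta^{-1}}{\varepsilon^2}\Big).$$

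*Proof.* (A) Take $U=I$. Errors $x,y$ on the two registers give the outcome $v=x+y$, so $\mathbb EY_a=\lambda_a^2$. By Hoeffding's inequality and a union bound, the stated number of rounds estimates every $\lambda_a^2$ to $\pm\varepsilon^2$. Now take the square root of the positive part of each estimate.

(B) Draw $U$ uniformly in each round. The Clifford group permutes the non-identity Pauli operators transitively. The averaged noise on $Q_2C$ is therefore

$$X\mapsto FX+(1-F)\operatorname{Tr}(X)\frac{I}{2^{n+k}},\qquad F=p_0-\frac{1-p_0}{4^{n+k}-1}\ge\frac f2 .$$

Hence $\mathbb EY_a=F\lambda_a$ and $\mathbb EY_a^2\le F+2^{-k}$.

To estimate $F$, run the same noise on the input $|0^{n+k}\rangle$. It returns to that state with probability $F+(1-F)2^{-n-k}$. By Bernstein's inequality,

$$O\big((F+2^{-k})(\varepsilon F)^{-2}(n+\log\delta^{-1})\big)$$

rounds of each kind give $F$ and all $F\lambda_a$ to $\pm\varepsilon F/4$. The ratios are then within $\varepsilon$ of the $\lambda_a$. ∎

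In (B) the noiseless qubits serve only as a checksum. They announce the rounds in which $Q_2$ happened to be a perfect ancilla.

***Lower bounds.—*** The next theorem is our main result.

**Theorem 2.** *Consider a protocol with $k$ noiseless qubits, of any width and with any adaptivity. Suppose that, for every Pauli channel with nonnegative eigenvalues and $p_0\ge f$, it estimates all eigenvalues to $\pm\varepsilon$ with probability at least $2/3$. Assume one of the following.*

*(A) The protocol may be concatenating, $f=0$, and $m=n-2k$.*

*(B) The protocol is non-concatenating, $0\le f\le1/2$, and $m=n-k$.*

*If $2^{-m/20}\le\varepsilon\le1/10$, then*

$$N=\Omega\Big(\frac{m}{\varepsilon^2(f+\varepsilon^2)}\Big).$$

*In case (A), it is enough that the protocol works for Pauli–Lindblad channels.*

Some lower limit on $\varepsilon$ is necessary. Once $\varepsilon^{-2}$ exceeds $2^{n-k}$, the $O(n2^{n-k}/\varepsilon^2)$ protocol of Ref. [2] takes over. Theorems 1 and 2 together give tight rates.

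**Corollary 3.** *Fix $\gamma>0$ and let $2^{-\gamma n/20}\le\varepsilon\le1/10$.*

*(A) Let $k\le(1-\gamma)n/2$. Estimating the eigenvalues of a Pauli–Lindblad channel has sample complexity $\Theta(n/\varepsilon^4)$. The same holds for the magnitudes of the eigenvalues of an arbitrary Pauli channel.*

*(B) Let $\varepsilon^2\le f\le1/2$ and $\log_2(1/f)\le k\le(1-\gamma)n$. Estimating the signed eigenvalues of a Pauli channel with $p_0\ge f$ has non-concatenating sample complexity $\Theta(n/(f\varepsilon^2))$.*

Thus, once two registers are available, a few noiseless qubits are as good as $0.99n$ of them in the setting of (B). In the setting of (A), even $0.49n$ noiseless qubits are no better than none.

*Sketch of the proof.* Hide a random label $a$ in the channel $f\,\mathrm{id}+(1-f)\mathcal T_{a,\mu}$ with $\mu=5\varepsilon$. The learner must gain $\Omega(m)$ bits about $a$.

First, we replace the weak signal in each register by a full-strength signal that occurs with probability $\mu^2$. Apart from a random fraction $q\approx f+\mu^2$, the registers are then erased.

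Second, a signal adds information about $a$ only to the extent that its register is strongly entangled with the surviving ones. The other registers can be split into about $1/q$ disjoint sets, each distributed like the set of survivors. Monogamy allows strong entanglement with only one of them. Each sample therefore adds $O(\mu^2q)$ bits.

Monogamy fails when the learner almost knows $a$, so we stop the protocol on those branches and bound their probability. Appendix A gives the full proof.

The first step adapts the classical comparison between binary symmetric and erasure channels [13]. The random splitting goes back to the no-cloning argument for erasure channels [14], and Ref. [8] uses it for a lossy memory. Our monogamy inequality is related to those of Refs. [15,16]. Here it must hold for input states that depend on $a$ and are entangled across all registers.

***Signs of the eigenvalues.—*** Without a promise such as positivity or $p_0\ge f$, Algorithm 1 need not reveal the signs. The obstacle is parity. The operators $P_a^{\otimes t}$ commute with each other only for even $t$, while a sign requires an odd power of $\lambda_a$. This obstacle persists up to linear width. It can then be overcome by giving each label its own odd set of registers.

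**Theorem 4.** *Consider non-adaptive protocols with $k=0$.*

*(A) Let $0<\mu\le1$. A protocol of width at most $t$ that finds the sign $s$ of an unknown channel $\mathcal T_{a,s\mu}$ with probability $2/3$ needs $\Omega\big(2^{n/2}(1+\mu^2)^{-t/2}\big)$ layers.*

*(B) For any Pauli channel, one layer of width $O(n+\log\delta^{-1})$ finds, with probability $1-\delta$, the sign of every $\lambda_a$ with $|\lambda_a|\ge0.95$. It uses a stabilizer state and a stabilizer measurement.*

The proof is in Appendix B. By Theorems 1(A) and 4(B), the hard instances $\mathcal T_{a,\pm1}$ can be identified in a single layer with $O(n)$ samples and no noiseless qubit. This matches the $\Omega(n)$ bound that Ref. [2] proves for completely unrestricted protocols.

***Summary and outlook.—*** The exponential advantage in Pauli channel estimation does not require a protected ancilla. Protection improves the rate from $n/\varepsilon^4$ to $n/\varepsilon^2$, and no number of exposed registers can replace it. For a channel of process fidelity $f\ge\varepsilon^2$, a short checksum reduces the loss to a factor $1/f$, which is optimal without concatenation.

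We have not determined the cost of the signs at small $\varepsilon$ for arbitrary Pauli channels. Theorem 4(A) says nothing about adaptive protocols. For $k=0$, our bounds leave a gap between $1/f$ and $1/f^2$. It also remains to extend Theorem 2(B) to concatenating protocols, and to treat errors in state preparation and measurement.

## References

[1] S. T. Flammia and J. J. Wallman, ACM Trans. Quantum Comput. **1**, 3 (2020).

[2] S. Chen, S. Zhou, A. Seif, and L. Jiang, *Quantum advantages for Pauli channel estimation*, Phys. Rev. A **105**, 032435 (2022).

[3] S. Chen, C. Oh, S. Zhou, H.-Y. Huang, and L. Jiang, Phys. Rev. Lett. **132**, 180805 (2024).

[4] S. Chen and W. Gong, PRX Quantum **6**, 020323 (2025).

[5] M. Kim and C. Oh, Nat. Commun. **17**, 1822 (2026).

[6] H. Kang, S. Jeon, and C. Oh, arXiv:2607.19017.

[7] A. Seif *et al.*, arXiv:2408.03376.

[8] M. Chen *et al.*, *Quantum learning survives any memory loss short of total*, arXiv:2611.34474.

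[9] M. Frey, D. Collins, and K. Gerlach, *Probing the qudit depolarizing channel*, arXiv:1008.1557.

[10] H.-Y. Huang, R. Kueng, and J. Preskill, Phys. Rev. Lett. **126**, 190505 (2021).

[11] M. Subramanian, H. Kwon, and L. Jiang, *Quantum channel learning with limited parallel access*, arXiv:2608.05307.

[12] E. van den Berg, Z. K. Minev, A. Kandala, and K. Temme, Nat. Phys. **19**, 1116 (2023).

[13] A. Samorodnitsky, IEEE Trans. Inf. Theory **62**, 5446 (2016); Y. Polyanskiy and Y. Wu, arXiv:1508.06025.

[14] C. H. Bennett, D. P. DiVincenzo, and J. A. Smolin, Phys. Rev. Lett. **78**, 3217 (1997).

[15] A. Kay, D. Kaszlikowski, and R. Ramanathan, Phys. Rev. Lett. **103**, 050501 (2009).

[16] T.-C. Lin, I. H. Kim, and M.-H. Hsieh, Lett. Math. Phys. **113**, 68 (2023).

[17] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Ch. VII.

[18] A. R. Calderbank and P. W. Shor, Phys. Rev. A **54**, 1098 (1996).

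[19] R. Peeters, Combinatorica **16**, 417 (1996); D. Leung, L. Mančinska, W. Matthews, M. Ozols, and A. Roy, Commun. Math. Phys. **311**, 97 (2012).

## Appendix A: Proof of the lower bounds

Throughout, $a$ is uniform among the $d^2-1$ nonzero labels. Write $\pi=I/d$ and $\mathcal M_a=\mathcal T_{a,1}$, and let $\mathcal D$ be the completely depolarizing channel. Superscripts denote marginals.

For positive semidefinite operators, not necessarily normalized, let

$$D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma).$$

This quantity is jointly convex, does not increase under channels, and is nonincreasing in $\sigma$. It satisfies

$$D(\rho\|\sigma)\ge\operatorname{Tr}\rho\,\ln\frac{\operatorname{Tr}\rho}{\operatorname{Tr}\sigma}\ge\operatorname{Tr}\rho-\operatorname{Tr}\sigma,\tag{A1}$$

$$D(\rho^{AB}\|\pi\otimes\omega)=D(\rho^{AB}\|\pi\otimes\rho^B)+D(\rho^B\|\omega).\tag{A2}$$

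For $\sigma>0$, the derivative of the logarithm at $\sigma$ is

$$\mathcal J_\sigma(X)=\int_0^\infty(\sigma+s)^{-1}X(\sigma+s)^{-1}\,ds .$$

The map $\mathcal J_\sigma$ is positive, is self-adjoint for the trace inner product, and sends $\sigma$ to $I$. Operator concavity gives $\ln(\sigma+X)\le\ln\sigma+\mathcal J_\sigma(X)$ whenever $\sigma+X>0$.

### 1. Three lemmas

In this subsection $A$ is an $n$-qubit register, and the channels act on $A$. The first lemma replaces a weak signal by a rare one.

**Lemma 5.** *For $\rho\ge0$ on $AB$, $\omega>0$ on $B$, and $0\le\mu\le1$,*

$$D(\mathcal T_{a,\mu}\rho\,\|\,\pi\otimes\omega)\le\mu^2D(\mathcal M_a\rho\,\|\,\pi\otimes\omega)+(1-\mu^2)D(\rho^B\|\omega).$$

*Proof.* Let $g(\mu)=D(\mathcal T_{a,\mu}\rho\|\pi\otimes\rho^B)$. By (A2), it suffices to show $g(\mu)\le\mu^2g(1)$.

Put $\Delta=\operatorname{Tr}_A(P_a\rho)$. Then $-\rho^B\le\Delta\le\rho^B$, so we may restrict $B$ to the support of $\rho^B$. We have

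$$\mathcal T_{a,\mu}\rho=\sum_{y=\pm1}\frac{I+yP_a}{d}\otimes\frac{\rho^B+y\mu\Delta}{2},\tag{A3}$$

and the two terms have orthogonal supports. Hence

$$g(\mu)=\tfrac12\big[h(\mu)+h(-\mu)\big]-h(0),\qquad h(\mu)=\operatorname{Tr}(\rho^B+\mu\Delta)\ln(\rho^B+\mu\Delta).$$

Let $X_s=(\rho^B+s)^{-1/2}\Delta(\rho^B+s)^{-1/2}$, so that $\|X_s\|\le1$. For $|\mu|<1$,

$$h''(\mu)=\operatorname{Tr}\Delta\,\mathcal J_{\rho^B+\mu\Delta}(\Delta)=\int_0^\infty\operatorname{Tr}\big[X_s^2(I+\mu X_s)^{-2}\big]\,ds .$$

The even part of $(1+\mu x)^{-2}$ is $\sum_{j\ge0}(2j+1)(\mu x)^{2j}$. Thus $g(\mu)=\sum_{j\ge1}c_j\mu^{2j}$ with all $c_j\ge0$. Continuity at $\mu=1$ gives the claim. ∎

The second lemma separates the information already present in a register from the information added by the channel.

**Lemma 6.** *For $\rho\ge0$ and $\sigma>0$ on $AB$, put $O=\mathcal J_{\sigma^B}(\operatorname{Tr}_AP_a\rho)$. Then*

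$$D(\mathcal M_a\rho\,\|\,\pi\otimes\rho^B)\le D(\rho\|\sigma)-D(\rho^B\|\sigma^B)+\operatorname{Tr}\sigma(P_a\otimes O).$$

*Proof.* We have $\mathcal M_a\sigma=\pi\otimes\sigma^B+d^{-1}P_a\otimes\operatorname{Tr}_A(P_a\sigma)$. This operator is positive definite because $\mathcal M_a$ is unital. Operator concavity gives

$$\ln\mathcal M_a\sigma-\ln(\pi\otimes\sigma^B)\le P_a\otimes\mathcal J_{\sigma^B}(\operatorname{Tr}_AP_a\sigma).$$

Take the trace against $\mathcal M_a\rho$. By self-adjointness of $\mathcal J_{\sigma^B}$, the right side becomes $\operatorname{Tr}\sigma(P_a\otimes O)$. Therefore

$$D(\mathcal M_a\rho\,\|\,\pi\otimes\sigma^B)\le D(\mathcal M_a\rho\,\|\,\mathcal M_a\sigma)+\operatorname{Tr}\sigma(P_a\otimes O).$$

Apply (A2) on the left and data processing on the right. ∎

The third lemma is the monogamy statement. The ancilla $C$ is shared by all parties.

**Lemma 7.** *Let $C$ have $k$ qubits, and let $A,C,B_1,\dots,B_K$ be disjoint systems. Suppose Hermitian operators $O_{a,j}$ and $W_{a,j}$ on $B_jC$ satisfy*

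$$-W_{a,j}\le O_{a,j}\le W_{a,j},\qquad W_{a,j}\le L\,I,\qquad \mathbb E_aW_{a,j}\le I.$$

*Put $G_j=\mathbb E_a\,P_a\otimes O_{a,j}$ and $\eta=(2^{k+1}L/d)^{1/2}$. Then $\big\|\sum_jG_j\big\|\le1+K\eta$.*

*Proof.* Since $\pm P_a\otimes O_{a,j}\le I\otimes W_{a,j}$, we have $\|G_j\|\le1$.

We can write $O_{a,j}=W_{a,j}^{1/2}VW_{a,j}^{1/2}$ with $V$ Hermitian and $\|V\|\le1$. It follows that $O_{a,j}^2\le LW_{a,j}$. By orthogonality of the Pauli operators,

$$\operatorname{Tr}_{AC}G_j^2=\frac{d}{d^2-1}\operatorname{Tr}_C\,\mathbb E_aO_{a,j}^2\le\frac{2^kdL}{d^2-1}\,I\le\eta^2I.\tag{A4}$$

Let $i\ne j$. In an orthonormal basis of $AC$, write

$$G_i=\sum_{u,v}|u\rangle\langle v|\otimes X_{uv},\qquad G_j=\sum_{v,w}|v\rangle\langle w|\otimes Y_{vw}.$$

The $X_{uv}$ act on $B_i$ and the $Y_{vw}$ act on $B_j$, so they commute. For unit vectors $\phi=\sum_u|u\rangle\phi_u$ and $\psi=\sum_w|w\rangle\psi_w$, the Cauchy–Schwarz inequality gives

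$$|\langle\phi|G_iG_j|\psi\rangle|=\Big|\sum_{u,v,w}\langle Y_{vw}^\dagger\phi_u|X_{uv}\psi_w\rangle\Big|\le\Big\|\sum_{v,w}Y_{vw}Y_{vw}^\dagger\Big\|^{1/2}\Big\|\sum_{u,v}X_{uv}^\dagger X_{uv}\Big\|^{1/2}.$$

The last two sums are $\operatorname{Tr}_{AC}G_j^2$ and $\operatorname{Tr}_{AC}G_i^2$. Hence $\|G_iG_j\|\le\eta^2$ by (A4).

The Cotlar–Stein lemma [17] states that Hermitian operators satisfy $\|\sum_jG_j\|\le\max_i\sum_j\|G_iG_j\|^{1/2}$. This proves the claim. ∎

### 2. A bound for one layer of any width

Fix $0\le f\le1/2$ and $0<\mu\le1/2$. Put $q=f+\mu^2$ and

$$\Lambda_a=f\,\mathrm{id}+(1-f)\mathcal T_{a,\mu},\qquad\Lambda_0=f\,\mathrm{id}+(1-f)\mathcal D.$$

**Lemma 8.** *Let $\rho_a\ge0$ and $\sigma>0$ act on $Q_1\cdots Q_tC$. Suppose that $\mathbb E_a\rho_a\le\sigma$ and that $\rho_a\le L\sigma$ for all $a$. With $\eta$ as in Lemma 7,*

$$\mathbb E_aD\big(\Lambda_a^{\otimes t}\rho_a\,\big\|\,\Lambda_0^{\otimes t}\sigma\big)\le\mathbb E_aD(\rho_a\|\sigma)+t\,\mu^2(2q+\eta)\operatorname{Tr}\sigma .$$

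*Proof.* Place each register independently in a set $S$ with probability $f$, in a set $R$ with probability $(1-f)\mu^2$, and in neither otherwise.

Use joint convexity to condition on the set $S$ of registers that receive the identity channel. Then apply Lemma 5 to the other registers one at a time. This gives

$$D\big(\Lambda_a^{\otimes t}\rho_a\big\|\Lambda_0^{\otimes t}\sigma\big)\le\mathbb E_{S,R}\,D\big(\mathcal M_a^{\otimes R}\rho_a^{RSC}\,\big\|\,\pi^{\otimes R}\otimes\sigma^{SC}\big).\tag{A5}$$

For $i\in R$, let $T_i=S\cup\{l\in R:l<i\}$. Apply (A2) repeatedly, removing the registers of $R$ from last to first. In the term for register $i$, data processing lets us drop the channels $\mathcal M_a$ on the earlier registers. The relative entropy on the right of (A5) is thus at most

$$D(\rho_a^{SC}\|\sigma^{SC})+\sum_{i\in R}D\big(\mathcal M_a\rho_a^{Q_iT_iC}\,\big\|\,\pi\otimes\rho_a^{T_iC}\big),\tag{A6}$$

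where $\mathcal M_a$ now acts only on $Q_i$.

For any set $T$ of registers not containing $i$, define

$$O_{a,i,T}=\mathcal J_{\sigma^{TC}}\big(\operatorname{Tr}_{Q_i}P_a\rho_a^{Q_iTC}\big),\qquad W_{a,T}=\mathcal J_{\sigma^{TC}}\big(\rho_a^{TC}\big),\qquad G_{i,T}=\mathbb E_a\,P_a^{(i)}\otimes O_{a,i,T}.$$

Apply Lemma 6 to each term of the sum in (A6). The relative entropies telescope to $D(\rho_a^{RSC}\|\sigma^{RSC})$, which is at most $D(\rho_a\|\sigma)$. After averaging over $a$,

$$\mathbb E_aD\big(\Lambda_a^{\otimes t}\rho_a\big\|\Lambda_0^{\otimes t}\sigma\big)\le\mathbb E_aD(\rho_a\|\sigma)+\sum_{i=1}^t\Pr[i\in R]\;\mathbb E\big[\operatorname{Tr}\sigma G_{i,T_i}\,\big|\,i\in R\big].\tag{A7}$$

Fix $i$. Given $i\in R$, the set $T_i$ contains each other register $l$ independently, with some probability $q_l\le q$. Let $K=\lfloor1/q\rfloor$, so that $K\ge1/(2q)$. Independently for each $l\neq i$, assign $l$ to at most one of $K$ sets, choosing each set with probability $q_l$. The resulting sets $T^{(1)},\dots,T^{(K)}$ are disjoint, and each has the law of $T_i$.

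The map $\mathcal J_{\sigma^{TC}}$ is positive and sends $\sigma^{TC}$ to $I$. Our assumptions therefore give

$$-W_{a,T}\le O_{a,i,T}\le W_{a,T},\qquad W_{a,T}\le L\,I,\qquad\mathbb E_aW_{a,T}\le I .$$

Lemma 7 applies with $A=Q_i$ and $B_j=T^{(j)}$, and yields

$$\mathbb E\big[\operatorname{Tr}\sigma G_{i,T_i}\,\big|\,i\in R\big]=\frac1K\,\mathbb E\operatorname{Tr}\Big(\sigma\sum_{j=1}^KG_{i,T^{(j)}}\Big)\le(2q+\eta)\operatorname{Tr}\sigma .$$

Substitute this into (A7) and use $\Pr[i\in R]\le\mu^2$. ∎

### 3. Adaptive and concatenating protocols

*Proof of Theorem 2.* Set $\mu=5\varepsilon$. The channel $\Lambda_a$ has $p_0\ge f$. Its eigenvalue at $a$ is $f+(1-f)\mu$, and its eigenvalue at every other nonzero label is $f$. The gap exceeds $2\varepsilon$. By selecting the nonzero label with the largest estimate, the protocol identifies $a$ with probability at least $2/3$.

In case (A), this is also true if the protocol is only guaranteed to work on Pauli–Lindblad channels. Choose $b$ with $\langle a,b\rangle=1$, and consider the Pauli–Lindblad generator

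$$\theta(\mathcal M_a-\mathrm{id})+\tfrac12\ln(1/\mu)\big(P_b(\cdot)P_b-\mathrm{id}\big).$$

Its exponential tends to $\mathcal T_{a,\mu}$ as $\theta\to\infty$. The probability that the protocol selects $a$ is continuous in the channel.

Let $k'=k$ in case (A) and $k'=0$ in case (B), so that $m=n-k-k'$. The assumptions on $\varepsilon$ force $m\ge67$. Put

$$\Gamma=2^{m/2},\qquad Z=3\cdot2^{k'}\Gamma,\qquad L=NZ .$$

We may assume that there are exactly $N$ layers, by merging empty layers into the processing and padding with empty layers at the end. All operators below are block diagonal in the classical memory $h$. The next layer has width $t_h\le N$.

**The stopped process.** We follow operators $\rho_a\ge0$ obtained from the true states of the protocol by deleting some branches. Before each layer, and at the end, they will satisfy two conditions:

- $\rho_a$ is at most the true state of the protocol run on $\Lambda_a$.
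- $\rho_a\le\Sigma$ for some $\Sigma>0$ that does not depend on $a$ and has trace $Z$.

Both conditions hold initially, when the state does not depend on $a$. Write $\bar\rho=\mathbb E_a\rho_a$ and

$$\chi(\rho)=\mathbb E_aD(\rho_a\|\bar\rho)\ge0 .$$

Initially $\chi=0$, and processing does not increase $\chi$.

**One layer.** Put $\sigma=\bar\rho+\Sigma/L$. Then

$$\bar\rho\le\sigma,\qquad\rho_a\le L\sigma,\qquad\operatorname{Tr}\sigma=\operatorname{Tr}\bar\rho+1/N\le2,\qquad\mathbb E_aD(\rho_a\|\sigma)\le\chi(\rho).$$

Let $\alpha_a$ be the result of applying the layer to $\rho_a$ with the channel $\Lambda_a$. Let $\tau$ be the result of applying it to $\sigma$ with the channel $\Lambda_0$. In case (B), also apply the measurement that follows the layer to both. Summing Lemma 8 over the blocks $h$ gives

$$\mathbb E_aD(\alpha_a\|\tau)\le\chi(\rho)+\kappa\Big(1+\sum_ht_h\operatorname{Tr}\bar\rho_h\Big),\qquad\kappa=\mu^2(2q+\eta).\tag{A8}$$

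Here we used $\sum_ht_h\operatorname{Tr}\Sigma_h/L\le1$.

**Deleting branches.** In both cases there are decompositions

$$\alpha_a=\bigoplus_z\alpha_{a,z}\otimes\xi_{a,z},\qquad\tau=\bigoplus_z\tau_z\otimes\xi_{a,z},$$

where the $\xi_{a,z}$ are normalized states and $\alpha_{a,z},\tau_z$ act on $k'$ qubits.

- In case (B), $z$ is the classical memory after the measurement, and $\xi_{a,z}$ is trivial.
- In case (A), $f=0$ and we use (A3). Here $z=(h,y)$ with $y\in\{\pm1\}^{t_h}$, $\xi_{a,z}=\bigotimes_i(I+y_iP_a)/d$, and $\tau_z=2^{-t_h}\sigma_h^C$.

Delete every block with $\operatorname{Tr}\alpha_{a,z}>\Gamma\operatorname{Tr}\tau_z$. Call the result $\rho'_a$, and let $w$ be the deleted trace averaged over $a$.

Each remaining block satisfies $\alpha_{a,z}\le\Gamma\operatorname{Tr}(\tau_z)I$. Therefore

$$\rho_a'\le\Gamma\bigoplus_z\operatorname{Tr}(\tau_z)\,I\otimes\xi_{a,z}.$$

The right side does not depend on $a$. This is clear in case (B), and in case (A) it equals $\Gamma\bigoplus_h\operatorname{Tr}(\sigma_h)\,I_C\otimes\pi^{\otimes t_h}$. Its trace is $2^{k'}\Gamma\operatorname{Tr}\sigma<Z$. Apply the next processing step to both sides, and add a multiple of the identity on the right to bring its trace to $Z$. The two conditions then hold again.

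By (A1), each deleted block contributes at least $\operatorname{Tr}(\alpha_{a,z})\ln\Gamma$ to $D(\alpha_a\|\tau)$. Hence

$$\mathbb E_aD(\rho'_a\|\tau)\le\mathbb E_aD(\alpha_a\|\tau)-w\ln\Gamma .$$

Moreover, $\chi(\rho')=\mathbb E_aD(\rho_a'\|\tau)-D(\bar\rho'\|\tau)$. By (A1) again,

$$-D(\bar\rho'\|\tau)\le\operatorname{Tr}\tau-\operatorname{Tr}\bar\rho'=w+1/N.$$

Combining these relations with (A8) gives

$$\chi(\rho')+w(\ln\Gamma-1)\le\chi(\rho)+\kappa\Big(1+\sum_ht_h\operatorname{Tr}\bar\rho_h\Big)+\frac1N.\tag{A9}$$

**Summing over layers.** The operators $\rho_a$ are dominated by the true states. So the sum of $\sum_ht_h\operatorname{Tr}\bar\rho_h$ over all layers is at most $N$. Let $w_{\rm tot}$ be the total deleted weight. Summing (A9) over the $N$ layers gives

$$w_{\rm tot}(\ln\Gamma-1)\le2N\kappa+1.\tag{A10}$$

Let $\{E_a\}$ be the final measurement that guesses $a$. Its average success probability is at most

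$$w_{\rm tot}+\mathbb E_a\operatorname{Tr}(E_a\Sigma)=w_{\rm tot}+\frac{Z}{d^2-1}\le w_{\rm tot}+\frac16 .$$

Thus $w_{\rm tot}\ge1/2$.

If $N\ge m/\mu^4$, the theorem holds because $q\ge\mu^2$. Otherwise,

$$\eta=\sqrt{6N}\,2^{-m/4}\le\sqrt{6m}\,2^{-m/4}\mu^{-2}\le\mu^2 .$$

The last step uses $\mu^4\ge625\cdot2^{-m/5}$ and $\sqrt{6m}\,2^{-m/20}\le6$. So $\kappa\le3\mu^2q$, and (A10) gives

$$N\ge\frac{(m\ln2)/4-3/2}{6\mu^2q}\ge\frac{m}{40\,\mu^2(f+\mu^2)} .$$

Since $\mu=5\varepsilon$, this completes the proof. ∎

## Appendix B: Proof of Theorem 4

We identify a set $J$ of registers with its indicator vector in $\mathbb Z_2^t$. Let $P_a^J$ act as $P_a$ on each register in $J$ and trivially elsewhere. Then

$$P_a^JP_b^{J'}=(-1)^{\langle a,b\rangle(J\cdot J')}P_b^{J'}P_a^J.\tag{B1}$$

### 1. A lower bound for small width

For any input state $\rho$ on $t$ registers,

$$\mathcal T_{a,\mu}^{\otimes t}(\rho)-\mathcal T_{a,-\mu}^{\otimes t}(\rho)=\frac{2}{d^t}\sum_{|J|\text{ odd}}\mu^{|J|}\operatorname{Tr}(\rho P_a^J)\,P_a^J .$$

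Comparing with the Hilbert–Schmidt norm, the trace norm of this difference is at most

$$2\Big(\sum_{|J|\text{ odd}}\mu^{2|J|}\big(\operatorname{Tr}\rho P_a^J\big)^2\Big)^{1/2}.$$

Fix $J$ of odd size. By (B1), the operators $P_a^J$ have the same commutation relations as the $P_a$. A single Clifford unitary therefore maps them to $\pm P_a\otimes I$. Since the purity of an $n$-qubit state is at most one,

$$\mathbb E_a\big(\operatorname{Tr}\rho P_a^J\big)^2\le\frac1{d+1}.$$

The trace norm, averaged over $a$, is thus at most $2(1+\mu^2)^{t/2}d^{-1/2}$.

The inputs are fixed in advance, so the distance between the joint outputs is at most the sum of the distances for the individual layers. Finding $s$ with probability $2/3$ requires this sum to be $\Omega(1)$ for every $a$. This proves (A). ∎

### 2. A protocol of linear width

The construction combines self-orthogonal codes, as in Ref. [18], with the low-rank representation of the symplectic graph from Ref. [19].

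Let $t$ be odd and let $\mathbf 1$ be the all-ones vector. The even-weight vectors form a symplectic space $E\subset\mathbb Z_2^t$ of dimension $t-1$ under the dot product. Choose a uniformly random isotropic subspace $\mathcal C\subset E$ of dimension $r=\lceil0.48t\rceil$.

For $u\ne0,\mathbf 1$, one of $u$ and $u+\mathbf 1$ is a nonzero element of $E$. The symplectic group acts transitively on such elements, so $\Pr[u\in\mathcal C^\perp]\le2^{-r}$. There are at most $2^{0.47t}$ vectors of weight at most $t/10$. We can therefore fix $\mathcal C$ so that $\mathcal C^\perp$ has minimum distance greater than $t/10$.

The space $(E\cap\mathcal C^\perp)/\mathcal C$ is symplectic of dimension $t-1-2r\ge0.04t-3$. For $t\ge50n+75$, there is thus a linear map $e:\mathbb Z_2^{2n}\to E\cap\mathcal C^\perp$ with $e(a)\cdot e(b)=\langle a,b\rangle$. Put $J_a=e(a)+\mathbf 1$. Then $J_a$ has odd weight, lies in $\mathcal C^\perp$, and satisfies

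$$J_a\cdot J_b=\langle a,b\rangle+1 .$$

The product $\langle a,b\rangle(\langle a,b\rangle+1)$ is always even. By (B1), all the operators

$$P_a^{J_a}\quad\text{and}\quad P_a^{c}\qquad(a\in\mathbb Z_2^{2n},\ c\in\mathcal C)$$

commute with one another. Prepare a stabilizer state that is a joint eigenstate of them, apply one layer, and measure them again.

Let $x_1,\dots,x_t$ be the errors on the registers. For a fixed label $a$, define $u\in\mathbb Z_2^t$ by $u_i=\langle a,x_i\rangle$. The changes in the measured eigenvalues reveal $u\cdot J_a$ and $u\cdot c$ for all $c\in\mathcal C$. The latter parities determine the coset $u+\mathcal C^\perp$. This coset also contains $u+\mathbf 1$, and it has at most one element of weight at most $t/20$.

Suppose $|\lambda_a|\ge0.95$. Let $u'=u$ if $\lambda_a>0$, and $u'=u+\mathbf 1$ otherwise. The bits of $u'$ are independent, and each equals one with probability at most $1/40$. By Hoeffding's inequality, $u'$ has weight at most $t/20$ except with probability $e^{-t/800}$. In that case we recover $u'$ from the coset. Since $J_a$ has odd weight,

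$$(-1)^{u\cdot J_a+u'\cdot J_a}=\operatorname{sign}\lambda_a .$$

A union bound over the $4^n$ labels shows that $t=O(n+\log\delta^{-1})$ suffices. This proves (B). ∎
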